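# From Filters without False Dismissals to Contractive Embeddings of Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity queries under an expensive distance function are usually answered with the help of a filter, which supplies a lower bound on the distance from the query to each stored object. A contractive embedding is one kind of filter, but there are many others. A filter may be randomized, it may store an arbitrary $s$-bit signature for each object, or it may let each object select one of $2^s$ contractive maps from the whole space into Euclidean spaces of any dimension. We show that these freedoms gain at most a factor of $O(s)$ in distortion. Suppose that, for every pair of objects, the bound never exceeds the distance and is at least $1/D$ times the distance with probability at least $1/2$. Then the metric space has a single contractive embedding into Hilbert space with distortion $O(sD)$. This is independent of the number of objects and is best possible for all $s$ and $D$. Bourgain's theorem is the case in which the signature is the name of the object. The conclusion fails if the filter may overestimate with a small probability. We also treat signatures that serve only one query radius. If such signatures exist for every radius, then any $N$ objects embed with distortion $O(\sqrt{sD\log N})$. The results concern the quality of the embeddings, not the cost of evaluating them.

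## 1 Introduction

Databases of sequences, images, and documents are often searched by similarity. The objects belong to a metric space $(U,d)$, a finite set $S\subset U$ is stored, and a query $q\in U$ asks for the members of $S$ that are close to it. When $d$ is costly, most of $S$ should be ruled out by a cheaper test. If this test never rules out a correct answer, we say that it has no *false dismissals*.

### 1.1 Filters

Hjaltason and Samet [12] asked which properties of an embedding $F$, and of the distance function $d'$ used in the embedding space, exclude false dismissals. Their sufficient condition is that $F$ be *contractive*, that is, $d'(F(x),F(y))\le d(x,y)$ for all $x,y$. They showed that neither SparseMap nor FastMap is contractive in general, and that SparseMap can be repaired. A contractive embedding has *distortion* at most $D$ if, in addition, $d'(F(x),F(y))\ge d(x,y)/D$.

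We study the converse question. A filter-and-refine algorithm [12, 21] needs only a lower bound on $d(q,o)$, and this need not be a distance between two embedded points. It can be decoded from a short signature of $o$, as in the VA-file [22]. It can be measured in a projection that $o$ selects for itself, as in locally adaptive dimensionality reduction [7, 14]. It can also depend on random hashing and be worthless for many pairs in any one outcome. Can such a filter work well on a metric space that has no good contractive embedding into Euclidean space?

We use one model for all of these. In an *$(s,D)$-filter*, a random experiment produces $2^s$ contractive maps from $U$ into Euclidean space and assigns one of them to each object. A query is compared with $o$ in the map assigned to $o$. For each pair, the result must be at least $d(q,o)/D$ with probability at least $1/2$. Arbitrary $s$-bit signatures with arbitrary decoding rules are a special case (Lemma 1). Throughout, a Euclidean space may have any dimension, including infinite dimension.

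### 1.2 General Distance Metrics

Bourgain [4] proved that every $N$-point metric space embeds in Euclidean space with distortion $O(\log N)$, and Linial, London, and Rabinovich [19] showed that this is tight. Measured descent [16] and Lee's gluing lemma [18] improve the bound to $O(\sqrt{K\log N})$ when each distance scale by itself can be embedded with loss $K$.

The result closest to ours is due to Chakarov, Mahabadi, Makarychev, and Vakilian [6, Theorem 2.7]. They obtain distortion $O(D\log(k+1))$ for a space covered by $k$ sets, each of which has a $D$-terminal embedding into Euclidean space. A deterministic filter provides such a cover, so the deterministic case of our main theorem should be credited to them. A randomized filter cannot in general be replaced by a deterministic one of the same accuracy, even with many more bits (Lemma 9).

For randomized signatures that may err in both directions, Andoni, Krauthgamer, and Razenshteyn [1] proved that a finite-dimensional *normed* space with $s$-bit sketches and approximation $D$ embeds in $\ell_{1-\varepsilon}$ with distortion $O(sD/\varepsilon)$. Khot and Naor [15] showed that this statement fails for general metric spaces. Randomized signatures without false dismissals have been constructed for classes of graphs by Esperet, Harms, and Kupavskii [11].

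### 1.3 Embeddings from Filters

Concatenating and rescaling all the maps of an $(s,D)$-filter gives distortion $O(2^{s/2}D)$. Our main result reduces this exponentially.

> **Every metric space with an $(s,D)$-filter has a contractive embedding into Euclidean space with distortion $O(sD)$** (Theorem 1).

The bound is tight for all $s$ and $D$. For a data set of $N$ objects, $O(\log N)$ coordinates retain this distortion between every possible query and every data object.

The proof also removes the number of objects from the gluing lemma. If the space has an $(s,D)$-filter and each scale can be embedded with loss $K\ge D$, then the distortion is $O(\sqrt{sDK})$ (Theorem 2). Finally, $s$-bit signatures that serve one query radius, without false dismissals and with approximation $D$, embed that scale with loss $O(sD)$ (Theorem 3).

The construction assigns to each object a distribution on nearby objects, chosen to maximize the entropy of the map that they select. Several of its ingredients are borrowed. Square roots of probability vectors are standard in the analysis of sketches [1, 2], and the stability of strongly concave maximization is familiar from learning theory [5]. Our choice of scales follows [4, 16, 18], with entropy in place of the logarithm of the size of a ball.

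### 1.4 Outline

Section 2 defines filters and records some basic facts. Section 3 constructs the embedding. Section 4 bounds its expansion, and Section 5 bounds its contraction and derives Theorems 1 and 2. Section 6 treats range queries. Section 7 shows that the bound is tight and examines the assumptions. Section 8 concludes.

## 2 Properties of Filters

We first give the definition (Section 2.1) and show that it covers signatures (Section 2.2). We then collect the standard facts that are used later (Section 2.3). All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.1 Definition

Let $s\ge1$ be an integer and let $D\ge1$. An *$(s,D)$-filter* for $(U,d)$ consists of a random outcome $\omega$ and, for each value of $\omega$,

- a labeling $h_\omega:U\to\{0,1\}^s$, and
- for each label $a$, a map $f_{\omega,a}$ from $U$ into Euclidean space that is contractive on all of $U$.

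The filter reports the lower bound

$$L_\omega(q,o)=\|f_{\omega,a}(q)-f_{\omega,a}(o)\|,\qquad\text{where } a=h_\omega(o).$$

We require that

$$\Pr_\omega\big[L_\omega(q,o)\ge d(q,o)/D\big]\ge\tfrac12\qquad\text{for all }q,o\in U. \tag{1}$$

Thus an object is stored as a label and a vector, and only the length of the label is counted. A contractive Euclidean embedding with distortion $D$ is a $(1,D)$-filter.

### 2.2 Signatures

Suppose that only the label is stored, and that the query decodes a lower bound from it by any rule at all.

**Lemma 1** *Let $h_\omega:U\to\{0,1\}^s$ be a random labeling, and let $\Lambda_\omega$ be any function such that $\Lambda_\omega(q,h_\omega(o))\le d(q,o)$ for all $\omega,q,o$. If, for every $q$ and $o$, this bound is at least $d(q,o)/D$ with probability at least $1/2$, then $U$ has an $(s,D)$-filter.*

**Proof** Let $A_{\omega,a}=h_\omega^{-1}(a)$. Put $f_{\omega,a}(x)=d(x,A_{\omega,a})$, or $0$ if the set is empty. This real function is contractive. For $a=h_\omega(o)$ we have $f_{\omega,a}(o)=0$. Also, $\Lambda_\omega(q,a)\le d(q,z)$ for every $z\in A_{\omega,a}$. Hence $L_\omega(q,o)=d(q,A_{\omega,a})\ge\Lambda_\omega(q,a)$. ■

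In the language of [12], the classes $A_{\omega,a}$ are the reference sets of a Lipschitz embedding. If $|U|=N\ge2$, giving each object its own label yields a $(\lceil\log_2N\rceil,1)$-filter. We call this the *identity filter*.

### 2.3 Basic Properties

It suffices to prove our embedding theorems for finite $U$. Each asserts that a Euclidean distance function exists whose values lie in prescribed closed bounded intervals. By Schoenberg's criterion [20], being Euclidean is a family of closed conditions, each involving finitely many objects. The general case therefore follows from the finite case by compactness.

For finite $U$ we may also assume that $\omega$ takes finitely many values, with probabilities $\pi_\omega>0$. To see this, group the outcomes by the set of pairs for which the event in (1) holds, and replace each group by one of its members. Both finiteness assumptions are in force in the constructions below.

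Every Euclidean space has a map $\kappa$ into the unit sphere of another Euclidean space such that $\langle\kappa(u),\kappa(v)\rangle=e^{-\|u-v\|^2/2}$ [20]. It satisfies

$$\|\kappa(u)-\kappa(v)\|\le\|u-v\|. \tag{2}$$

By considering the distance from $\alpha\kappa(u)$ to the line spanned by $\kappa(v)$, we also get, for all real $\alpha,\alpha'$,

$$\|\alpha\kappa(u)-\alpha'\kappa(v)\|^2\ \ge\ \alpha^2\big(1-e^{-\|u-v\|^2}\big)\ \ge\ \tfrac12\alpha^2\min\{1,\|u-v\|^2\}. \tag{3}$$

Finally, fix a $2$-Lipschitz function $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[1,2]$ and vanishes outside $(1/2,4)$. For any $r\ge0$, at most three integers $k$ have $\psi(r/2^k)>0$.

## 3 The Embedding

Fix an $(s,D)$-filter. After explaining the idea (Section 3.1), we choose distributions (Section 3.2) and scales (Section 3.3) for each object. These determine its coordinate values (Section 3.4).

### 3.1 Motivation

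We would like to represent $x$ by the map that its label selects. However, the label can change abruptly between objects that are very close, so it must be replaced by a distribution on labels that varies slowly with $x$.

A natural attempt is to favor the labels of the classes that come close to $x$. The difficulty is that the member of a class closest to $x$ depends on $\omega$, while (1) applies only to pairs that are fixed in advance. A class can pass close to both $x$ and $y$ and have a map that does not separate them.

We therefore use only label distributions that arise by drawing an object *independently of $\omega$*. Among these we maximize entropy, with a penalty for being far from $x$ as measured by the filter itself.

### 3.2 Choosing Reference Distributions

Write $i=(\omega,a)$ and $f_i=f_{\omega,a}$. Given a probability distribution $\mu$ on $U$, draw $z\sim\mu$ and $\omega\sim\pi$ independently, and let $i=(\omega,h_\omega(z))$. Let $p_\mu$ be the distribution of $i$. Let $b_\mu(i)$ be the mean of $f_i(z)$ given $i$, taken to be $0$ when $p_\mu(i)=0$. Define

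$$\begin{aligned}
H(\mu)&=-\sum_{\omega,a}p_\mu(\omega,a)\ln\frac{p_\mu(\omega,a)}{\pi_\omega}, &
W(\mu)&=\mathbf E\,\|f_i(z)-b_\mu(i)\|^2,\\
Q(x,\mu)&=\mathbf E\,L_\omega(x,z)^2, &
B(x,\mu)&=\mathbf E\,\|f_i(x)-b_\mu(i)\|^2 .
\end{aligned}$$

Here $H$ is the entropy of the label given $\omega$, so it is concave and $0\le H\le s$. The decomposition into variance and squared bias gives $Q=W+B$. The *cost* of $\mu$ at $x$ counts the bias twice:

$$C(x,\mu)=W(\mu)+2B(x,\mu)=2Q(x,\mu)-W(\mu). \tag{4}$$

The extra bias term will keep the means $b_\mu(i)$ stable.

The function $Q$ is linear in $\mu$. The function $W$ is the minimum of $\mathbf E\|f_i(z)-b(i)\|^2$ over all choices of $b(i)$ in the convex hull of $f_i(U)$, so it is continuous and concave. Thus $C$ is continuous and convex in $\mu$. Since each $f_i$ is contractive, $\sqrt B$ is $1$-Lipschitz in $x$, and hence

$$\big|\sqrt{C(x,\mu)}-\sqrt{C(y,\mu)}\big|\le\sqrt2\,d(x,y). \tag{5}$$

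For $\lambda\ge0$, let

$$G_{x,\lambda}(\mu)=H(\mu)-\lambda C(x,\mu).$$

Choose a maximizer $\mu_{x,\lambda}$ of this function. Write $V_x(\lambda)$ for the maximum, $p_{x,\lambda}$ for $p_{\mu_{x,\lambda}}$, and $c_x(\lambda)$ for $C(x,\mu_{x,\lambda})$. For $\lambda=0$, use the same maximizer for all $x$, and denote its distribution of $i$ by $p_*$ and its entropy by $H_*$. The point mass at $x$ has entropy $0$ and cost $0$, so

$$0\le V_x(\lambda)\le H_*\le s. \tag{6}$$

We compare two distributions by means of the quantities

$$\delta(\mu,\nu)^2=\sum_i\Big(\sqrt{p_\mu(i)}-\sqrt{p_\nu(i)}\Big)^2,\qquad
\beta(\mu,\nu)^2=\sum_i\min\{p_\mu(i),p_\nu(i)\}\,\|b_\mu(i)-b_\nu(i)\|^2 .$$

The next lemma says that a nearly optimal distribution is close to the optimal one in both senses.

**Lemma 2** *If $\mu=\mu_{x,\lambda}$, then every distribution $\nu$ satisfies*

$$G_{x,\lambda}(\mu)-G_{x,\lambda}(\nu)\ge\tfrac12\big(\delta(\mu,\nu)^2+\lambda\,\beta(\mu,\nu)^2\big).$$

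**Proof** Let $\bar\mu=(\mu+\nu)/2$, and let $p,p',\bar p$ correspond to $\mu,\nu,\bar\mu$. The inequality $\ln u\le u-1$ shows that relative entropy satisfies $\mathrm{KL}(p\|\bar p)\ge\|\sqrt p-\sqrt{\bar p}\|^2$. Together with the triangle inequality, this gives

$$H(\bar\mu)-\frac{H(\mu)+H(\nu)}2=\frac{\mathrm{KL}(p\|\bar p)+\mathrm{KL}(p'\|\bar p)}2\ge\frac{\delta(\mu,\nu)^2}4. \tag{7}$$

The formula for the variance of a mixture, applied for each $i$ with $\bar p(i)>0$, gives

$$W(\bar\mu)-\frac{W(\mu)+W(\nu)}2=\sum_i\frac{p(i)p'(i)}{2(p(i)+p'(i))}\|b_\mu(i)-b_\nu(i)\|^2\ge\frac{\beta(\mu,\nu)^2}4 .$$

Since $G_{x,\lambda}=H+\lambda W-2\lambda Q$ and $Q$ is linear, $G_{x,\lambda}(\bar\mu)$ exceeds the average of $G_{x,\lambda}(\mu)$ and $G_{x,\lambda}(\nu)$ by at least $(\delta^2+\lambda\beta^2)/4$. Now use $G_{x,\lambda}(\bar\mu)\le G_{x,\lambda}(\mu)$. ■

### 3.3 Choosing Scales

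The number of distance scales in $U$ is unbounded, so each object can afford to use only some of them. We select one scale for each small increment of entropy. Let $\varepsilon=1/64$ and $J=\lfloor H_*/\varepsilon\rfloor\le64s$. For $1\le j\le J$, define

$$\ell_j(x)=\min\left\{\sqrt{\frac{C(x,\mu)}{H(\mu)-(j-1)\varepsilon}}\ :\ H(\mu)\ge j\varepsilon\right\}. \tag{8}$$

The minimum is over a nonempty compact set that does not depend on $x$, and the denominator is at least $\varepsilon$. By (5), $\ell_j$ is $12$-Lipschitz. For each integer $k$, put

$$\lambda_k=2\cdot4^{-k},\qquad w_k(x)=\max_{1\le j\le J}\psi\big(\ell_j(x)/2^k\big),$$

where an empty maximum is $0$. At most $3J$ of the weights $w_k(x)$ are nonzero, and

$$|w_k(x)-w_k(y)|\le24\cdot2^{-k}d(x,y)\le17\sqrt{\lambda_k}\,d(x,y). \tag{9}$$

### 3.4 Deriving the Coordinate Values

The embedding $F$ is the orthogonal sum of the block

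$$F_*(x)=\Big(\sqrt{p_*(i)}\,f_i(x)\Big)_i$$

and, for each integer $k$, the block

$$F_k(x)=\frac{w_k(x)}{\sqrt{\lambda_k}}\,\Phi_k(x),\qquad
\Phi_k(x)=\Big(\sqrt{p_{x,\lambda_k}(i)}\ \kappa\big(\sqrt{\lambda_k}\,f_i(x)\big)\Big)_i .$$

Each $\Phi_k(x)$ is a unit vector, and only finitely many blocks are nonzero.

For example, the identity filter has $W=0$ and $C(x,\mu)=2\sum_z\mu(z)d(x,z)^2$. In that case $\mu_{x,\lambda}(z)$ is proportional to $e^{-2\lambda d(x,z)^2}$.

## 4 Contractive Property

We show that $F$ becomes contractive after division by $O(\sqrt s)$. The main step is that $\sqrt{p_{x,\lambda}}$ changes at most linearly with $x$ (Section 4.1). We then sum over the scales (Section 4.2).

### 4.1 Stability of the Reference Distributions

**Lemma 3** *For all $x,y\in U$ and $\lambda>0$,*

$$\delta(\mu_{x,\lambda},\mu_{y,\lambda})^2\le80\,\lambda\,d(x,y)^2\big(1+\lambda c_x(\lambda)+\lambda c_y(\lambda)\big).$$

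**Proof** Let $t=d(x,y)$. Write $\mu,p,b,c$ for the quantities belonging to $\mu_{x,\lambda}$, and $\mu',p',b',c'$ for those belonging to $\mu_{y,\lambda}$. Let $\delta=\delta(\mu,\mu')$ and $\beta=\beta(\mu,\mu')$. Apply Lemma 2 at $x$ and at $y$, and add the results. The entropies cancel, leaving

$$\delta^2+\lambda\beta^2\le\lambda\big[C(x,\mu')-C(y,\mu')\big]-\lambda\big[C(x,\mu)-C(y,\mu)\big].$$

Put $g_i=(f_i(x)+f_i(y))/2$, $u_i=g_i-b(i)$, and $u_i'=g_i-b'(i)$. By (4),

$$C(x,\mu)-C(y,\mu)=4\sum_ip(i)\,\langle f_i(x)-f_i(y),u_i\rangle,$$

and likewise for $\mu'$. Every $f_i$ is contractive, so

$$\delta^2+\lambda\beta^2\le4\lambda t\sum_i\|p(i)u_i-p'(i)u_i'\|. \tag{10}$$

If $p(i)\ge p'(i)$, write the vector in the sum as $p'(i)(u_i-u_i')+(p(i)-p'(i))u_i$. Its norm is at most

$$p'(i)\,\|b(i)-b'(i)\|+2\Big(\sqrt{p(i)}-\sqrt{p'(i)}\Big)\sqrt{p(i)}\,\|u_i\|.$$

The case $p(i)<p'(i)$ is symmetric. Since $\|u_i\|\le\|f_i(x)-b(i)\|+t/2$, we have

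$$\sum_ip(i)\|u_i\|^2\le2B(x,\mu)+t^2/2\le c+t^2/2,$$

and similarly $\sum_ip'(i)\|u_i'\|^2\le c'+t^2/2$. Two applications of the Cauchy–Schwarz inequality now bound the sum in (10) by

$$\beta+2\delta\sqrt{c+c'+t^2}\ \le\ \sqrt{\delta^2+\lambda\beta^2}\,\sqrt{1/\lambda+4(c+c'+t^2)} .$$

Consequently,

$$\delta^2\le\delta^2+\lambda\beta^2\le16\lambda t^2\big(1+4\lambda(c+c'+t^2)\big).$$

This proves the lemma when $\lambda t^2\le1$. Otherwise it follows from $\delta^2\le2$. ■

### 4.2 Expansion

**Lemma 4** *For all $x,y\in U$, we have $\|F(x)-F(y)\|^2\le O(s)\,d(x,y)^2$.*

**Proof** Let $t=d(x,y)$. The block $F_*$ contributes at most $t^2$. Let $\delta_k=\delta(\mu_{x,\lambda_k},\mu_{y,\lambda_k})$. By (2),

$$\|\Phi_k(x)-\Phi_k(y)\|\le\delta_k+\sqrt{\lambda_k}\,t .$$

Together with (9) and Lemma 3, this gives

$$\|F_k(x)-F_k(y)\|^2\le\frac{\big(\delta_k+18\sqrt{\lambda_k}\,t\big)^2}{\lambda_k}\le O(t^2)\big(1+\lambda_kc_x(\lambda_k)+\lambda_kc_y(\lambda_k)\big).$$

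The left side is nonzero for at most $6J=O(s)$ values of $k$, so it remains to sum the costs. Evaluating $G_{x,\lambda_{k+1}}$ at $\mu_{x,\lambda_k}$ gives

$$V_x(\lambda_{k+1})\ge V_x(\lambda_k)+\tfrac34\lambda_kc_x(\lambda_k).$$

These inequalities telescope, and (6) yields $\sum_k\lambda_kc_x(\lambda_k)\le4s/3$. The same holds for $y$. ■

## 5 Distance Preservation

We now bound distances from below (Section 5.1) and deduce the main theorem (Section 5.2). A refinement for spaces whose individual scales embed well follows in Section 5.3.

### 5.1 Separating a Pair of Objects

Fix distinct objects $x$ and $y$, and put

$$t=d(x,y),\qquad\eta=\frac t{20D},\qquad I=\{i:\|f_i(x)-f_i(y)\|\ge5\eta\}.$$

The following lemma is the only step that uses (1).

**Lemma 5** *If $C(x,\mu)\le4\eta^2$, then $p_\mu(I)\ge1/4$. Moreover, $p_\nu(I)\ge1/16$ for every $\nu$ with $\delta(\mu,\nu)\le1/4$.*

**Proof** Draw $z\sim\mu$ and $\omega$ independently. We have $\mathbf E\,L_\omega(x,z)^2=Q(x,\mu)\le4\eta^2$. By (1), it follows that $\mathbf E\,d(x,z)^2\le8D^2\eta^2=t^2/50$. Markov's inequality gives

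$$\Pr[L_\omega(x,z)>5\eta]\le\tfrac4{25},\qquad\Pr[d(x,z)>t/2]\le\tfrac2{25}.$$

By (1) again, $L_\omega(y,z)\ge d(y,z)/D$ with probability at least $1/2$. Thus, with probability at least $1/2-6/25>1/4$, we have both $L_\omega(y,z)\ge t/(2D)=10\eta$ and $L_\omega(x,z)\le5\eta$. Both bounds are measured in the map $f_i$ with $i=(\omega,h_\omega(z))$, so the triangle inequality gives $i\in I$.

For the second statement, use $\sqrt{p_\nu(I)}\ge\sqrt{p_\mu(I)}-\delta(\mu,\nu)$. ■

Let

$$E_x(r)=\max\{H(\mu):C(x,\mu)\le r^2\}$$

be the largest entropy available at cost $r^2$. Since $H$ is concave and $C$ is convex, the function $u\mapsto E_x(\sqrt u)$ is concave and nondecreasing. The contraction of the pair is governed by the local growth

$$\gamma=E_x(\eta)-E_x(\eta/2)\in[0,s].$$

**Lemma 6** *We have* $\displaystyle\|F(x)-F(y)\|^2\ge\frac{\eta^2}{512(1+\gamma)}$.

**Proof** Let $\nu$ attain $E_x(\eta)$, and let $j\ge1$ satisfy $(j-1)\varepsilon\le H(\nu)<j\varepsilon$.

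Suppose first that $j>J$. Then $H(\nu)>H_*-\varepsilon$. Lemma 2 with $\lambda=0$ gives $\delta(\mu_{x,0},\nu)^2\le2\varepsilon<1/16$, so $p_*(I)\ge1/16$ by Lemma 5. The block $F_*$ then contributes at least $25\eta^2/16$, which suffices.

Now suppose that $j\le J$, and let $\ell=\ell_j(x)$. We first bound $\ell$ from below. If $H(\mu)\ge j\varepsilon$, then $u=C(x,\mu)$ exceeds $\eta^2$. Concavity at the points $\eta^2/4<\eta^2<u$ gives

$$H(\mu)\le E_x(\sqrt u)\le E_x(\eta)+\frac{4\gamma}{3\eta^2}(u-\eta^2).$$

Since $E_x(\eta)<j\varepsilon$ and $u>\eta^2$, we obtain $H(\mu)-(j-1)\varepsilon\le2(1+\gamma)u/\eta^2$. By (8),

$$\ell^2\ge\frac{\eta^2}{2(1+\gamma)}. \tag{11}$$

Choose $k$ with $2^k\le\ell<2^{k+1}$, and let $\lambda=\lambda_k$. Then $w_k(x)=1$ and $2/\ell^2\le\lambda<8/\ell^2$.

We claim that $p_{x,\lambda}(I)\ge1/16$. Every distribution $\mu$ satisfies

$$H(\mu)-\tfrac\lambda2C(x,\mu)\le j\varepsilon .$$

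This is immediate if $H(\mu)<j\varepsilon$. Otherwise it follows from (8) and $\lambda/2\ge1/\ell^2$. Applying it to $\mu_{x,\lambda}$ gives $V_x(\lambda)\le j\varepsilon-\frac\lambda2c_x(\lambda)$. On the other hand, $G_{x,\lambda}(\nu)\ge(j-1)\varepsilon-\lambda\eta^2$. By Lemma 2,

$$\tfrac12\,\delta(\mu_{x,\lambda},\nu)^2+\tfrac\lambda2\,c_x(\lambda)\le\varepsilon+\lambda\eta^2 .$$

If $\lambda\eta^2\le\varepsilon$, then $\delta(\mu_{x,\lambda},\nu)^2\le4\varepsilon=1/16$. If $\lambda\eta^2>\varepsilon$, then $c_x(\lambda)\le4\eta^2$. In either case the claim follows from Lemma 5.

Finally, apply (3) to the components of $F_k$ with $i\in I$. Since $w_k(x)=1$,

$$\|F_k(x)-F_k(y)\|^2\ge\frac{p_{x,\lambda}(I)}{2\lambda}\min\{1,25\lambda\eta^2\}\ge\frac1{32}\min\Big\{\frac{\ell^2}8,\,25\eta^2\Big\}.$$

The lemma now follows from (11). ■

### 5.2 Distortion

By Lemma 4, dividing $F$ by $O(\sqrt s)$ makes it contractive. By Lemma 6 and $\gamma\le s$, the divided map keeps every distance above $d(x,y)/O(sD)$. With the reduction in Section 2.3, we have proved the following.

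**Theorem 1** *Every metric space that has an $(s,D)$-filter has a contractive embedding into Euclidean space with distortion $O(sD)$.* ■

The identity filter gives Bourgain's theorem. For similarity searching, the dimension can be reduced by the known argument for terminal embeddings [9].

**Corollary 1** *Suppose that $U$ has an $(s,D)$-filter, and let $S\subset U$ consist of $N\ge2$ objects. There is a map $F':U\to\mathbf R^{O(\log N)}$ that is contractive on all of $U$ and satisfies $\|F'(q)-F'(o)\|\ge d(q,o)/O(sD)$ for all $q\in U$ and $o\in S$.*

**Proof** Let $P$ be the image of $S$ under the embedding of Theorem 1. By the Johnson–Lindenstrauss lemma [13], there is a contractive map $g:P\to\mathbf R^{O(\log N)}$ with distortion at most $2$. By Kirszbraun's theorem (see [3]), it extends to a contractive map on the whole Euclidean space.

Let $e(u)$ be the distance from $u$ to $P$. For $v\in P$, comparing $u$ with its nearest point in $P$ gives

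$$\|g(u)-g(v)\|\ge\tfrac12\|u-v\|-\tfrac32e(u).$$

Hence one of $\|g(u)-g(v)\|$ and $e(u)=|e(u)-e(v)|$ is at least $\|u-v\|/5$. Compose the embedding of Theorem 1 with the contractive map $u\mapsto(g(u),e(u))/\sqrt2$. ■

### 5.3 Combining Scales

Following [8], we say that $U$ has *$K$-threshold maps* if, for every $\tau>0$, there is a contractive map $\varphi_\tau$ from $U$ into Euclidean space such that

$$d(x,y)\ge\tau\quad\Longrightarrow\quad\|\varphi_\tau(x)-\varphi_\tau(y)\|\ge\tau/K .$$

Lemma 6 is weak only where the entropy grows quickly, and this happens at few scales. As in [18], we use the threshold maps at those scales.

**Theorem 2** *Suppose that $U$ has an $(s,D)$-filter and $K$-threshold maps, where $K\ge D$. Then $U$ has a contractive embedding into Euclidean space with distortion $O(\sqrt{sDK})$.*

**Proof** Let $T=K/D\ge1$. For integers $1\le n\le H_*/T$, put

$$r_n(x)=\min\big\{\sqrt{C(x,\mu)}:H(\mu)\ge nT\big\}.$$

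By (5), $r_n$ is $\sqrt2$-Lipschitz. For each integer $k$, let $v_k(x)=\max_n\psi(r_n(x)/2^k)$, and append to $F$ the block

$$Z_k(x)=\frac{2^k}{\sqrt T}\,v_k(x)\ \kappa\Big(\frac T{2^k}\,\varphi_{D2^k}(x)\Big).$$

By (2), $\|Z_k(x)-Z_k(y)\|\le4\sqrt T\,d(x,y)$. At most $6s/T$ of these blocks are nonzero at $x$ or $y$. The enlarged map therefore still satisfies the bound of Lemma 4.

Fix distinct $x,y$, with $\eta$ and $\gamma$ as in Section 5.1. If $\gamma<T$, then Lemma 6 gives a squared distance of $\Omega(\eta^2/T)$.

If $\gamma\ge T$, then some $n$ satisfies $E_x(\eta/2)<nT\le E_x(\eta)$, so $\eta/2<r_n(x)\le\eta$. Choose $k$ with $2^k\le r_n(x)<2^{k+1}$. Then $v_k(x)=1$, $2^k>\eta/4$, and $D2^k\le d(x,y)$. The arguments of $\kappa$ in $Z_k(x)$ and $Z_k(y)$ are therefore at distance at least $1$. By (3),

$$\|Z_k(x)-Z_k(y)\|^2\ge\frac{4^k}{2T}\ge\frac{\eta^2}{32T}.$$

After rescaling, the distortion is $O(\sqrt s\cdot D\sqrt T)=O(\sqrt{sDK})$. ■

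For example, planar graph metrics have threshold maps with $K=O(1)$ (see [8]). For them, an $(s,D)$-filter yields distortion $O(D\sqrt s)$.

## 6 Range Queries

The filters considered so far serve all distances at once, as is needed in nearest neighbor search. If the query radius $r$ is known in advance, a weaker device suffices.

An *$(s,D)$-range filter* for radius $r$ consists of a random labeling $h_\omega:U\to\{0,1\}^s$ and a test that sees $\omega$, $q$, and $h_\omega(o)$. The test must never discard $o$ when $d(q,o)\le r$. It must discard $o$ with probability at least $1/2$ when $d(q,o)>Dr$.

**Lemma 7** *If $U$ has an $(s,D)$-range filter for radius $r$, then there is a contractive map $\varphi$ from $U$ into Euclidean space such that $\|\varphi(x)-\varphi(y)\|\ge r/(64s)$ whenever $d(x,y)>2Dr$.*

**Proof** As in Section 2.3, assume that $U$ and the set of outcomes are finite. For $i=(\omega,a)$, let

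$$g_i(x)=\min\{1,\ d(x,h_\omega^{-1}(a))/r\},$$

with $g_i=1$ for an empty class. If the test discards label $a$ for the query $x$, then $g_i(x)=1$, because there are no false dismissals.

Define $p_\mu$, $H$, and $\delta$ as before. Let $\mu_x$ maximize

$$H(\mu)-8s\sum_ip_\mu(i)g_i(x),$$

and write $p_x=p_{\mu_x}$. Comparison with the point mass at $x$ shows that $\sum_ip_x(i)g_i(x)\le1/8$.

Let $\delta=\delta(\mu_x,\mu_y)$. By the Cauchy–Schwarz inequality, $\sum_i|p_x(i)-p_y(i)|\le2\delta$. The penalty is linear in $\mu$, so (7) shows, as in Lemma 2, that replacing either maximizer by the other loses at least $\delta^2/2$. Adding the two losses gives

$$\delta^2\le8s\sum_i\big(p_y(i)-p_x(i)\big)\big(g_i(x)-g_i(y)\big)\le16s\,\delta\,\frac{d(x,y)}r .$$

Hence $\varphi(x)=\frac r{16s}\big(\sqrt{p_x(i)}\big)_i$ is contractive.

Now let $d(x,y)>2Dr$. If $d(x,z)>Dr$, then $g_{\omega,h_\omega(z)}(x)=1$ with probability at least $1/2$. Such objects $z$ therefore have $\mu_x$-measure at most $1/4$. Every other $z$ has $d(y,z)>Dr$, and so $\sum_ip_x(i)g_i(y)\ge3/8$. Since $\sum_ip_y(i)g_i(y)\le1/8$ and $0\le g_i\le1$, we conclude that

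$$\tfrac14\le\tfrac12\sum_i|p_x(i)-p_y(i)|\le\delta .\qquad■$$

Taking $r=\tau/(3D)$ gives threshold maps. We may then apply Theorem 2 to any $N$ objects, with their identity filter.

**Theorem 3** *If $U$ has an $(s,D)$-range filter for every radius, then it has $192sD$-threshold maps. Every set of $N\ge2$ of its objects has a contractive embedding into Euclidean space with distortion $O(\sqrt{sD\log N})$.* ■

## 7 Tightness

We show that the bound in Theorem 1 cannot be improved (Section 7.1) and that randomized filters are more powerful than deterministic ones (Section 7.2). We then consider two relaxations under which the theorem fails (Section 7.3).

### 7.1 Large Distortion

**Lemma 8** *For every integer $s\ge1$ and every $D\ge1$, some finite metric space has an $(s,D)$-filter and requires distortion $\Omega(sD)$ in Euclidean space.*

**Proof** We may assume that $sD$ is large. For every large even $n$ there is a $3$-regular expander on $n$ vertices, with diameter $O(\log n)$ and Euclidean distortion $\Omega(\log n)$ [19]. Let $R=\max\{1,s-2\}\ge s/3$. Choose $n$ so that the diameter is at most $RD$ and $\log n=\Omega(sD)$.

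Label the vertices independently and uniformly with $s$ bits, and use the distance from $q$ to the class of $o$ as the lower bound. At most $2^{s-1}$ vertices are at distance less than $R$ from $q$. With probability at least $1/2$, none of them other than $o$ has the label of $o$. In that event the bound is at least $\min\{d(q,o),R\}\ge d(q,o)/D$. Apply Lemma 1. ■

### 7.2 Deterministic Filters

We use Enflo's theorem [10] that $\{0,1\}^m$ with the City Block metric requires Euclidean distortion $\sqrt m$.

**Lemma 9** *Let $m\ge2$. Let $U$ consist of the $m$-element subsets of $\{1,\dots,n\}$, with the size of the symmetric difference as the distance. For every $n\ge m$, this space has an $(O(m\log m),1)$-filter. For every fixed $s$ and all sufficiently large $n$, it has no deterministic $(s,D)$-filter with $D<\sqrt m$.*

**Proof** Hash $\{1,\dots,n\}$ at random into $4m^2$ buckets, and label each set with its histogram. This takes $O(m\log m)$ bits. The City Block distance between two histograms never exceeds the distance between the sets. The two are equal if the hash is injective on the union, which has probability at least $1/2$. Lemma 1 gives the first statement.

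Given a deterministic labeling and large $n$, Ramsey's theorem provides $2m$ elements all of whose $m$-element subsets have the same label $a$. The map $f_a$ embeds these subsets with distortion at most $D$. Splitting the elements into $m$ pairs and choosing one from each pair gives a scaled copy of $\{0,1\}^m$. Hence $D\ge\sqrt m$. ■

### 7.3 Relaxing the Assumptions

Suppose that the bound may exceed the distance with a small probability. The parity sketches of Kushilevitz, Ostrovsky, and Rabani [17] give signatures of $O(\log^2m)$ bits for $\{0,1\}^m$. For each pair, they produce an estimate between $d/O(1)$ and $d$ with probability at least $1-m^{-100}$. Nevertheless, the cube requires distortion $\sqrt m$. Thus Theorem 1 fails even when false dismissals are this rare.

It is also essential that the label be assigned before the query is seen. If the map could be chosen for each pair, then $\lceil\log_2m\rceil$ bits would give exact distances for the Chessboard metric on $\mathbf R^m$, by naming the coordinate with the largest difference. However, this space requires Euclidean distortion $\sqrt m$ (see [3]). Theorem 1 shows that every $(s,D)$-filter for it has $sD=\Omega(\sqrt m)$, regardless of how many real coordinates the filter stores.

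## 8 Concluding Remarks

Contractiveness has long been used as a sufficient condition for searching without false dismissals. We have proved a converse for arbitrary metric spaces and a broad class of filters:

1. Randomization, arbitrary $s$-bit signatures, and a choice by each object among $2^s$ contractive Euclidean maps improve on the best single contractive Euclidean embedding by at most a factor of $O(s)$ in distortion. This factor is attained.

2. The length of the label takes the place of $\log N$, both in Bourgain's theorem and in the gluing of distance scales.

3. Short signatures without false dismissals for a single radius yield a contractive map for that radius.

Our construction optimizes over distributions on $U$, and we give no bound on the number of distance computations needed to embed a query. A filter may thus be much cheaper to evaluate than the embedding derived from it. Whether this gap is necessary remains open. We also do not know whether Theorem 1 has an analog with the City Block metric in place of the Euclidean one. Finally, for the signatures of Lemma 1, it is open whether a Lipschitz embedding, whose coordinate values are distances to reference sets, can achieve distortion polynomial in $s$ and $D$.
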